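# Reinforcement Learning under Persistent ω-Regular Constraints: Polynomial Sample Complexity of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic constraint on a Markov decision process (MDP) is usually imposed once, at the initial state. We study *persistent* constraints: lower bounds on the conditional probabilities of ω-regular properties that must hold after every history. Fix a specification, given by a deterministic parity automaton with $k$ states. We first show that every policy has a finite-memory stochastic counterpart that keeps its conditional probabilities within $\epsilon$, even under inverse-polynomial relative errors in the transition probabilities. Consequently, feasible instances can be learned up to $\epsilon$ in objective and constraints from $\tilde O((|S|/\epsilon)^{O(k)}/p)$ generative-model samples per state-action pair, where $p$ bounds all positive transition probabilities from below. This guarantee is statistical and includes no bound on running time. We then prove that, in the worst case, the degree must grow linearly in $k$. For every $n\ge2$, a fixed specification with $7n+4$ automaton states on a fixed transition graph requires $\Omega(\epsilon^{-n}/p)$ samples, although the transient time is at most two.

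## 1 Introduction

Long-run requirements on an agent are naturally expressed by recurrence and other ω-regular properties. Wagner, Witzman and Ong (2025) study how to maximise the probability of one recurrence property subject to a lower bound on the probability of another. They show that mixtures of two stationary policies suffice. They also obtain a generative-model sample complexity of $\tilde\Theta(1/p+B/\epsilon^2)$ per state-action pair, where $B$ bounds the transient time and $p$ bounds the positive probabilities inside end components.

Their constraint is evaluated at the initial state only. A robot that must keep recharging with probability $0.9$ may therefore abandon its charger on a tenth of its runs. An operator may want more: *whenever* the robot leaves the depot, its probability of returning should be at least $0.9$, given everything that has happened so far. We call such constraints *persistent*. They are the basic form of nesting in the probabilistic branching-time logics PCTL and PCTL\*.

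Persistence obstructs the usual analysis. Replacing a policy by a stationary one with the same occupancy measure preserves probabilities from the initial state, but not conditional probabilities. A policy must remember what it has promised, and exact synthesis for nested constraints is undecidable even in a known MDP (Brázdil et al. 2006). Classical perturbation bounds do not apply directly, since they deteriorate with the size of the policy's memory.

We show that polynomially many samples nevertheless suffice for each fixed specification, provided that the instance is feasible and positive transition probabilities are at least $p$. The idea is to make a policy forget parts of its memory at random, at carefully chosen rates. This bounds its sensitivity to the transition kernel independently of the size of its memory.

We also show that the rate $\epsilon^{-2}$ does not survive. Persistent constraints can force a policy to act as a multi-stage amplifier of the bias of a coin. No bound of the form
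$$f(\text{specification})\cdot\mathrm{poly}(|S|,|A|,B,1/p,1/\epsilon),$$
with a polynomial of fixed degree, is possible.

**Contributions.** Constants below may depend on the specification automaton, which has $k$ states (see also Table 1).

1. Every policy has a finite-memory stochastic approximation that tolerates relative kernel errors of order $(\epsilon/|S|)^{O(k)}$ (Theorem 4).
2. Feasible instances with positive transition probabilities at least $p$ can be learned from $\tilde O((|S|/\epsilon)^{O(k)}/p)$ samples per pair, with no claim on running time (Theorem 5). This extends to PCTL\* with non-strict thresholds, when nested probabilities are conditioned on the policy's memory (Corollary 6).
3. In the worst case, both the linear growth of the exponent in $k$ and the factor $1/p$ are necessary (Theorem 7).

**Related Work.** Haviv (1996) observed that optimal policies of constrained MDPs need not remain optimal from later states. For known MDPs, synthesis under nested constraints is decidable for qualitative thresholds (Brázdil, Forejt and Kučera 2008). Ohlmann, Hamel-De le Court and Belardinelli (2025) treat a safety fragment under a Slater-type assumption. Controllers that tolerate perturbed probabilities were studied for memoryless policies by Kučera and Stražovský (2008), and for co-safe formulas by Song, Feng and Zhang (2015).

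Existing sample bounds for ω-regular control concern probabilities from the initial state (Fu and Topcu 2014; Perez, Somenzi and Trivedi 2024; Wagner, Witzman and Ong 2025). Statistical model checking of PCTL on MDPs (Wang et al. 2020) optimises each probabilistic operator separately, whereas here one policy must serve them all. We know of no earlier sample bound for general persistent ω-regular constraints.

Our proofs borrow several ideas:

- regeneration by an auxiliary coin (Nummelin 1978);
- the use of occupancy measures to preserve exit laws (Etessami et al. 2008);
- induction on the rank of a word, in the spirit of factorisation forests (Simon 1990);
- ordering automaton runs by age (Esparza and Křetínský 2014).

Lemma 1(a) is an analogue of the entrywise perturbation bound of O'Cinneide (1993), with the number of states replaced by a number of classes.

| Constraints | Imposed | Upper bound | Worst-case lower bound |
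|---|---|---|---|
| One recurrence (Wagner et al.) | initially | $\tilde O(1/p+B/\epsilon^2)$ | $\Omega(1/p+B/\epsilon^2)$ |
| Any number of recurrences | after every history | $\tilde O((\lvert S\rvert/\epsilon)^{O(1)}/p)$ | – |
| ω-regular, $k\ge18$ states | after every history | $\tilde O((\lvert S\rvert/\epsilon)^{O(k)}/p)$ | $\Omega(\epsilon^{-\lfloor(k-4)/7\rfloor}/p)$ |

*Table 1: Samples per state-action pair for feasible instances. In the last two rows, $p$ bounds all positive transition probabilities and multiplicative constants depend on the specification.*

## 2 Background

We consider finite MDPs $\mathcal M=(S,A,\mathrm{Act},s_0,P)$. Let $p_{\min}$ be the least positive entry of $P$. The transient time $B_{\mathcal M}$ is the largest expected time to reach a recurrent state, over all starting states and deterministic stationary policies. A *generative model* supplies independent draws from any requested row $P(\cdot\mid s,a)$.

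Two non-negative arrays $a,a'$ are *$\xi$-close* if $e^{-\xi}a\le a'\le e^{\xi}a$ entrywise. Distributions that are $\xi$-close have the same support and total variation distance at most $\xi$.

**Automata.** Let $\mathcal A$ be a deterministic parity automaton with finite alphabet $\Sigma$ and state set $Q$, where $|Q|=k$. Write $q\cdot w$ for the state reached from $q$ on the word $w$. An infinite word is *accepted from $q$* if the largest state priority seen infinitely often is even. Each state thus describes an ω-regular property. Several properties are combined by disjoint union, so $k$ is additive.

A *thread* is a run of $\mathcal A$ started at some time in some state. The *rank* of a finite word $w$ is $|Q\cdot w|$. The *depth* $d\le k$ of $\mathcal A$ is the number of distinct ranks of non-empty words.

**Policies and Closed Loops.** A *closed loop* of $\mathcal M$ is a countable Markov chain $(X,R)$ in which each node $x$ has a state $s(x)$, a letter $\lambda(x)\in\Sigma$ and a distribution $\pi_x$ on enabled actions. We require the state of the next node to have law $\sum_a\pi_x(a)P(\cdot\mid s(x),a)$. Redirecting an edge to another node with the same state preserves this condition.

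A closed loop with an initial node is a policy with stochastic memory. It plays $a\sim\pi_x$, observes $s'$, and draws its next node from $R(x,\cdot)$ conditioned on $s'$. It can therefore be run under any kernel $P'$ with the support of $P$. It is *finite-memory* if $X$ is finite.

Let $v^{P'}_X(x,q)$ be the probability, from $x$ under $P'$, that the letters of the subsequent nodes are accepted from $q$. Put $v_X=v_X^P$. Along each thread, $v_X$ is a martingale. If $X$ is finite, this martingale almost surely reaches $\{0,1\}$, and the pairs of value $0$ or $1$ depend only on the support.

A history-based policy gives a closed loop on its histories of positive probability. Conversely, a closed loop induces the history-based policy that averages $\pi_x$ over the posterior law of the current node. This posterior does not depend on the kernel, whose factors cancel in Bayes' rule. Probabilities conditional on a history are posterior averages of node values.

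## 3 Persistently Constrained Problems

Let the states of $\mathcal M$ carry letters from $\Sigma$. For a history-based policy $\pi$ and a history $h$ of positive probability, let $J(\pi,h,q)$ be the conditional probability that the letters following $h$ are accepted from $q$.

**Problem Statement.** Given $q_0\in Q$ and thresholds $\theta:S\times Q\to[0,1]$, solve
$$\max_\pi\ J(\pi,s_0,q_0)\quad\text{s.t.}\quad J(\pi,h,q)\ge\theta(\mathrm{last}(h),q)\ \text{ for all }h,q.\tag{C-Pers}$$
Here $h$ ranges over histories of positive probability. A policy is *$\epsilon$-feasible* if it satisfies the constraints with $\theta-\epsilon$ in place of $\theta$. It is *$\epsilon$-optimal* if, in addition, no feasible policy exceeds its objective by more than $\epsilon$.

**Special Cases.** If $s_0$ is never re-entered and $\theta$ vanishes elsewhere, we recover ω-regular constraints at the initial state, including constrained recurrence. A recurrence property needs two automaton states, recording whether the last letter was a target. Any union of recurrence properties therefore has depth $d=1$.

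## 4 Warm-Up: Stabilising an Absorbing Chain

An *absorbing chain* $R$ has finitely many nodes: a start $o$ without incoming edges, inner nodes, and exits. Every node is reachable from $o$ and can reach an exit. A function $V$ is *harmonic* if $V=RV$ at all non-exits.

Suppose the inner nodes are partitioned into at most $m$ classes, where $m\ge1$. Let $\nu(x)$ be the expected number of visits to $x$ from $o$, and let $\nu_C$ be $\nu$ normalised on the class $C$.

**Regeneration.** Fix $\alpha\in(0,1)$. On arrival at a node of class $C$, with probability $\alpha$, replace that node by a draw from $\nu_C$. Call this a *regeneration in $C$*, and write $K$ for the replacement kernel. Since $\nu K=\nu$, the vector $\nu$ also solves the flow equations of $RK$. These have a unique solution, so $RK$ has the same occupancy measure and exit law as $R$.

**Lemma 1 (Regeneration).** *Let $\Gamma=128m/\alpha^5$. Let the kernel $R'$ be $\xi$-close to $R$, where $\Gamma\xi\le1/4$.*

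*(a) From $o$, the exit law of $R'K$ is $\Gamma\xi$-close to that of $R$.*

*(b) From every node, the exit laws of $R'K$ and $RK$ are within $\Gamma\xi$ in total variation.*

*(c) Suppose $V$ is harmonic for $R$ and lies within $\rho$ of a constant on the inner nodes. Then $|\mathbb E^{RK}_xV(\mathrm{exit})-V(x)|\le2m\rho$ for every node $x$.*

None of these bounds involves the number of nodes. Part (c) holds however many regenerations occur.

**Two Rates.** To handle a harmonic function of large range, we cut the run whenever that function has moved by $\rho$. Between cuts, part (c) applies. A bounded martingale makes few such moves, so rare regenerations at the cuts are harmless.

A *redirection* of $R$ consists of a finite set $Y$ of copies $y$ of nodes $\bar y$, containing the start and each exit once, together with distributions $\Psi(\cdot\mid y,x)$. For an inner node $x$, this distribution is supported on copies of nodes in the class of $x$. Exits are not redirected. Given a kernel $R'$ with the support of $R$, the *redirected chain* moves from $y$ by drawing $x\sim R'(\bar y,\cdot)$ and then drawing from $\Psi(\cdot\mid y,x)$.

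**Proposition 2.** *Let $V$ be harmonic with values in $[0,1]^k$. Let $0<\eta\le1/4$ and $\Lambda=2^{24}k^5m^{12}\eta^{-20}$. There is a redirection in which $\Psi(\cdot\mid y,x)$ selects a copy of $x$ with probability at least $1-\eta$, and which has the following property. Whenever $R'$ is $\xi$-close to $R$ and $\Lambda\xi\le\eta$, the redirected chain exits almost surely, and:*

1. *its exit law from $o$ is $\Lambda\xi$-close to that of $R$;*
2. *$\|\mathbb E_yV(\mathrm{exit})-V(\bar y)\|_\infty\le5\eta$ for every $y\in Y$.*

## 5 Robust Finite-Memory Policies

Give the nodes of a closed loop $X$ finitely many *types*, each determining the state and the letter. A *copy* of $X$ is a typed closed loop $Y$ with a type-preserving map $y\mapsto\bar y\in X$. We also require that every ordered pair of types joined by an edge of $Y$ is joined by an edge of $X$.

The first step removes infinite memory, without controlling the size of the result.

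**Lemma 3.** *For every typed closed loop $X$, node $x_0$ and $\epsilon\in(0,1)$, there is a finite copy $Y$, containing a copy of $x_0$, with $|v_Y(y,q)-v_X(\bar y,q)|\le\epsilon$ for all $y,q$.*

**From One Time Scale to Many.** Proposition 2 protects $k$ threads that start together. Persistent constraints start new threads at every step, and threads can have very different lifetimes.

Ranks separate these time scales. If $uw$ and $w$ have the same rank, then $Q\cdot uw=Q\cdot w$. Hence every thread started just before $w$ has, by the end of $w$, merged with a thread started before $u$. Applying Proposition 2 once per rank gives our structural result.

**Theorem 4 (Robust Policies).** *For every automaton $\mathcal A$ of depth $d$ there is $c_{\mathcal A}\in(0,1]$ with the following property. Let $X$ be a closed loop of $\mathcal M$, let $x_0\in X$ and $\epsilon\in(0,1)$, and put*
$$\xi=c_{\mathcal A}(\epsilon/|S|)^{21d}.$$
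*There are a finite closed loop $Y$ and a map $y\mapsto\bar y\in X$, preserving states and letters and having $x_0$ in its image, such that*
$$|v_Y^{P'}(y,q)-v_X(\bar y,q)|\le\epsilon$$
*for all $y,q$ and all kernels $P'$ that are $\xi$-close to $P$. Moreover, $v_X(\bar y,q)=1$ implies $v_Y^{P'}(y,q)=1$.*

## 6 Generative-Model Reinforcement Learning for Persistent Constraints

Theorem 4 supplies a single policy that works throughout a confidence region. The learner therefore needs no uniform convergence over policies.

> **Algorithm 1.** Input: $N$ samples per state-action pair, the specification, and $\epsilon$.
>
> 1. Form the empirical kernel $\hat P$. Take $\xi$ from Theorem 4 for accuracy $\epsilon/2$.
> 2. Let $\mathcal U$ be the set of kernels that are $\xi/2$-close to $\hat P$.
> 3. Consider the finite-memory policies that, under every kernel in $\mathcal U$, are $\epsilon$-feasible and meet all thresholds equal to $1$ exactly.
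> 4. Among these, return one whose worst objective over $\mathcal U$ is within $\epsilon/2$ of the supremum. If there is none, return any policy.

This defines an estimator. We do not address the computation of its last step.

**Theorem 5 (Sample Complexity).** *Let $\mathcal A$ have depth $d$, and let $\epsilon,\delta\in(0,1)$. Suppose (C-Pers) is feasible and $p_{\min}\ge p$. There is a constant $C_{\mathcal A}$, depending only on $\mathcal A$, such that if*
$$N\ge\frac{C_{\mathcal A}}p\left(\frac{|S|}\epsilon\right)^{42d}\log\frac{2|S|^2|A|}\delta,$$
*then with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy that meets all thresholds equal to $1$ exactly.*

**Arbitrary Nesting.** Consider PCTL\* formulas built from literals, $\wedge$, $\vee$ and operators $\mathbb P_{\ge\theta}[\psi]$. Here $\psi$ is built from state formulas using $\wedge$, $\vee$, next, until and weak until. Let $\varphi^\epsilon$ result from lowering every threshold $\theta<1$ in $\varphi$ by $\epsilon$. We evaluate formulas on closed loops, so nested probabilities are conditioned on the policy's current memory.

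**Corollary 6.** *Let $\mathcal A$ be the union of deterministic parity automata for the path formulas of $\varphi$. Suppose $p_{\min}\ge p$ and some closed loop satisfies $\varphi$ at a node with state $s_0$. With $N$ as in Theorem 5, a learner can return, with probability at least $1-\delta$, a finite-memory policy whose closed loop satisfies $\varphi^\epsilon$.*

For PCTL with the operators above, $d=O(|\varphi|)$.

## 7 A Lower Bound of Unbounded Degree

A policy observes fair coin tosses, called *votes*, and occasionally closes a block of votes with a *verdict* $b^*=\pm1$. Impose two constraints:

- each vote agrees with the coming verdict with conditional probability at least $(1+1/W)/2$;
- the number $T$ of votes in a block has mean nearly $W^2$ or more.

The policy can comply by closing the block when the sum $S_T$ of its votes reaches $\pm W$. It has essentially no other choice, since
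$$\mathbb E\,(b^*-S_T/W)^2\le1-\mathbb ET/W^2\approx0.$$

Now use the verdicts as the votes of another level, and repeat $n$ times. Require each verdict to be unbiased at the start of its block, so that errors cannot build up systematically. A tolerance of $\epsilon$ still enforces this behaviour for $W$ of order $\epsilon^{-1/2}$. The top verdict is then sensitive to a bias of order $W^{-n}$ in the original coin.

**Theorem 7 (Lower Bound).** *For every $n\ge2$ there are an automaton with $7n+4$ states, a labelled transition graph, thresholds, and constants $c_n,\epsilon_n>0$ with the following property. For all $0<\epsilon\le\epsilon_n$ and $0<p\le1/16$, there are two kernels on this graph such that:*

1. *both instances are feasible, with $p_{\min}\ge p$ and $B_{\mathcal M}\le2$;*
2. *for $0<\delta\le1/4$, every generative-model algorithm that returns an $\epsilon$-feasible policy with probability at least $1-\delta$ on both instances makes at least $c_n\,\epsilon^{-n}p^{-1}\log(1/\delta)$ queries in expectation.*

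The algorithm may sample adaptively, and its policy may keep learning after deployment. The constraints can be written as a PCTL\* formula with two levels of probabilistic operators.

**Corollary 8.** *Let $k\ge18$. Over specifications with at most $k$ automaton states, with the specification, graph, $p$ and $\delta\le1/4$ held fixed, the worst-case exponent of $1/\epsilon$ for feasible instances lies between $\lfloor(k-4)/7\rfloor$ and $42k$.*

## 8 Concluding Remarks

Given a lower bound on positive transition probabilities, feasible persistent ω-regular constraints can be learned from polynomially many samples. In the worst case, the degree is linear in the size of the automaton. When a constraint is imposed therefore affects the statistical rate itself.

**Limitations.** We bound neither running time nor memory size. The exponent is determined only up to a constant factor, and its exact value for persistent recurrence constraints remains open. For one recurrence constraint at the initial state, the bound of Wagner, Witzman and Ong (2025) has a much better dependence on $\epsilon$. Corollary 6 conditions on the policy's memory, whereas Theorems 5 and 7 use ordinary histories.

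## References

- Brázdil, T.; Brožek, V.; Forejt, V.; Kučera, A. 2006. Stochastic games with branching-time winning objectives. *LICS*.
- Brázdil, T.; Forejt, V.; Kučera, A. 2008. Controller synthesis and verification for Markov decision processes with qualitative branching time objectives. *ICALP*.
- Esparza, J.; Křetínský, J. 2014. From LTL to deterministic automata: a Safraless compositional approach. *CAV*.
- Etessami, K.; Kwiatkowska, M.; Vardi, M.; Yannakakis, M. 2008. Multi-objective model checking of Markov decision processes. *LMCS* 4(4).
- Fu, J.; Topcu, U. 2014. Probably approximately correct MDP learning and control with temporal logic constraints. arXiv:1404.7073.
- Haviv, M. 1996. On constrained Markov decision processes. *Operations Research Letters* 19.
- Kaufmann, E.; Cappé, O.; Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
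- Kučera, A.; Stražovský, O. 2008. On the controller synthesis for finite-state Markov decision processes. *Fundamenta Informaticae* 82.
- Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 43.
- O'Cinneide, C. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.
- Ohlmann, G.; Hamel-De le Court, E.; Belardinelli, F. 2025. Synthesis of safety specifications for probabilistic systems. arXiv:2511.16579.
- Perez, M.; Somenzi, F.; Trivedi, A. 2024. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. *AAAI*.
- Simon, I. 1990. Factorization forests of finite height. *Theoretical Computer Science* 72.
- Song, L.; Feng, Y.; Zhang, L. 2015. Planning for stochastic games with co-safe objectives. *IJCAI*.
- Wagner, D.; Witzman, L.; Ong, L. 2025. Near-optimal reinforcement learning for constrained recurrence objectives. arXiv preprint.
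- Wang, Y.; Roohi, N.; West, M.; Viswanathan, M.; Dullerud, G. 2020. Statistically model checking PCTL specifications on Markov decision processes via reinforcement learning. arXiv:2004.00273.

## A Supplementary Materials for Section 4

### Proof of Lemma 1

Cut a run of $RK$ at its regenerations into *legs*. A leg $\omega=(x_0,\dots,x_L)$, with $L\ge1$, starts at $o$ or at a newly drawn node. It ends at an exit or at the node that triggers the next regeneration. Its expected number of occurrences is
$$w(\omega)=\alpha_{x_0}\nu(x_0)(1-\alpha)^{L-1}\alpha_{x_L}\prod_{j=1}^LR(x_{j-1},x_j),$$
where $\alpha_x=\alpha$ for inner nodes and $\alpha_x=1$ otherwise.

Treat the start and the exits as one additional *outer* class. Every run begins and ends there. Hence, for any union $U$ of classes, equally many legs enter and leave $U$, and the same holds for edges.

**(a)** Let $\nu'$ be the occupancy measure of $R'K$. Put $g(C)=\nu'(C)/\nu(C)$ for inner classes, and $g=1$ on the outer class. Under $R'K$, a leg of length $L$ starting in $C$ has weight within a factor $e^{\pm L\xi}$ of $g(C)w(\omega)$.

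Fix a non-empty proper union $U$ of classes. Let $\Phi>0$ be the flow $\sum\nu(x)R(x,x')$ over edges leaving $U$, and let $F$ be the total $w$-weight of legs leaving $U$. Legs of length one give $F\ge\alpha^2\Phi$.

A leaving leg of length $L$ has a leaving edge in one of its $L$ positions. Since $\nu R\le\nu$ on non-exits, these legs have total weight at most $L(1-\alpha)^{L-1}\Phi$. The same bound holds for entering legs.

As $\xi\le\alpha/2$, we have $(1-\alpha)e^\xi\le1-\alpha/2$. In either direction, therefore,
$$\sum_\omega w(\omega)(e^{L\xi}-1)\le2\xi\Phi\sum_{L\ge1}L^2(1-\alpha/2)^{L-1}\le\frac{32\xi\Phi}{\alpha^3}\le\beta F,$$
where $\beta=32\xi/\alpha^5\le1/16$. Balance under $R'K$ now gives
$$(1-\beta)\min_Ug\le(1+\beta)\max_{U^c}g.$$
Sort the classes by $g$ and let $U$ range over the upper segments. Consecutive values differ by a factor of at most $e^{3\beta}$. Thus $|\log g(C)|\le3m\beta$ for every $C$.

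For an inner node $x$, write $\nu(x)=\sum_{L\ge0}t_L$, where $t_L$ counts the visits made $L$ steps into an unfinished leg. Then $t_L\le(1-\alpha)^L\nu(x)$, so
$$\sum_Lt_L(e^{L\xi}-1)\le4\xi\nu(x)/\alpha^2\le\beta\nu(x)/8.$$
It follows that
$$|\log(\nu'(x)/\nu(x))|\le3m\beta+\beta/4.\tag{1}$$
The final step into an exit contributes another $\xi$. The total is at most $4m\beta=\Gamma\xi$.

**(b)** For $t\in[0,1]$ let $R_t=(1-t)R+tR'$. This kernel is $\xi$-close to $R$, and $|R'-R|\le2\xi R_t$. Work in the chain $R_tK$, with occupancy measure $\nu_t$. By (1), $\nu_t(x)\le2\nu_t(C)\nu_C(x)$ for $x\in C$.

Let $f_C(x)$ be the probability, from $x$, of no further regeneration in $C$. Let $N_C$ count the visits to $C$ that have no later regeneration in $C$. Decomposing by the last regeneration,
$$\mathbb E_oN_C=\sum_{x\in C}\nu_t(x)f_C(x)\le2\nu_t(C)\sum_{x\in C}\nu_C(x)f_C(x)=\frac2\alpha\,\mathbb P_o(\text{some regeneration in }C).$$
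The Markov property at the first regeneration in $C$ then gives $\mathbb E_{\nu_C}N_C\le2/\alpha$. From any node, the expected number of visits to $C$ before that regeneration is at most $1/\alpha$. Hence $\mathbb E_xN_C\le3/\alpha$ for all $x$.

Let $u_t(x)$ be the probability of exiting in a given set, and let $u_t(C)$ be its $\nu_C$-average. Then $|u_t(x)-u_t(C)|\le f_C(x)$ for every node $x$. Differentiating $u_t=R_tKu_t$ gives
$$\partial_tu_t(x)=\mathbb E_x\sum_{j<\text{exit time}}\big((R'-R)Ku_t\big)(X_j).$$
The rows of $(R'-R)K$ sum to zero. A term with $X_j\in C$ is therefore at most $2\xi\,\mathbb E[f_C(X_{j+1})\mid X_j]$ in absolute value. Such terms contribute at most $2\xi(\mathbb E_xN_C+1)$ in total, and the start contributes at most $2\xi$. Thus $|\partial_tu_t|\le2\xi(1+4m/\alpha)\le\Gamma\xi$. Integrate over $t$.

**(c)** Assume the constant is zero. Let $u(x)=\mathbb E_x^{RK}V(\mathrm{exit})$, and let $u(C)$ and $V(C)$ denote $\nu_C$-averages. Define the *excess* of a leg to be $u(C)-V(x)$ if it ends at an inner node $x\in C$, and zero if it ends at an exit.

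Legs ending at $x$ have total weight $\alpha\nu(x)$. So the legs ending in $C$ have weight $\alpha\nu(C)$ and mean excess $u(C)-V(C)$. Legs starting in $C$ have the same weight and, by optional stopping for $V$, the same mean excess. Consequently, the legs entering and leaving any union of inner classes have equal mean excess.

Suppose $t>\rho$ is the value of $u$ at some class, and let $U$ be the union of the classes with $u(C)\ge t$. Every entering leg has excess at least $t-\rho>0$, so some leaving leg does too. That leg ends in an inner class $C'$ with $t-2\rho\le u(C')<t$.

Starting from the largest value, at most $m-1$ such steps lead to a value at most $\rho$. By symmetry, $|u(C)|\le(2m-1)\rho$ for all $C$. Finally, $u(x)-V(x)$ is the expected excess of the first leg from $x$, which is at most $2m\rho$ in absolute value. ∎

### Proof of Proposition 2

Put $\rho=\eta/(2m)$ and $\alpha=\eta\rho^2/k$.

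For each non-exit $x$, define a *segment chain* $R_x$. It starts at a fresh copy of $x$ and follows $R$ until it reaches an exit of $R$ or a node $x'$ with $\|V(x')-V(x)\|_\infty>\rho$. Let $R^*$ be the chain whose row at $x$ is the exit law of $R_x$. Restrict all these chains to their reachable nodes, and let them inherit the classes.

The chain $R^*$ has the same exit law as $R$, and $V$ is harmonic for it. The expected sum of the squared Euclidean increments of $V$ is at most $k$. Hence, from any node, $R^*$ makes at most $k/\rho^2$ arrivals at inner nodes in expectation.

Regenerate each $R_x$ at rate $\eta$, and $R^*$ at rate $\alpha$. The redirected chain runs a regenerated segment. If the segment ends at an inner node of $R$, the chain applies the replacement kernel of $R^*$ and starts the segment of the resulting node. Each step is altered with probability at most $\eta$.

Let $\Gamma_1=128m/\eta^5$ and $\Gamma_2=128m/\alpha^5$, so that $\Gamma_1\Gamma_2=\Lambda$. Under $R'$, Lemma 1(a) shows that the segment exit laws form a kernel $\Gamma_1\xi$-close to $R^*$. A second application proves the first assertion. All the chains involved are absorbing.

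From the start of a segment, the unperturbed outer chain regenerates with probability at most $\alpha k/\rho^2=\eta$. With Lemma 1(b), the error in $V$ from there is at most $2\eta$. From an arbitrary node, three further errors arise:

- at most $2m\rho=\eta$ within the current segment, by Lemma 1(c);
- at most $\Gamma_1\xi\le\eta$ from perturbing that segment, by Lemma 1(b);
- at most $\alpha\le\eta$ from the replacement at its end.

The total is at most $5\eta$. ∎

## B Supplementary Materials for Section 5

### Proof of Lemma 3

Put $\eta=\epsilon/8$, and unfold $X$ from $x_0$ into a tree.

**Colours.** Attach an ordering of $Q$ to each node, starting from an arbitrary one at the root. To obtain the ordering of a child, apply its letter to every entry, delete entries that repeat an earlier one, and append the missing states in a fixed order. Let $\ell$ be the first deleted position, or $k+1$ if there is none. A thread at a position smaller than $\ell$ keeps its position. Every other thread moves to a smaller position.

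The *colour* of a node $x$ consists of its type, its ordering, its $\ell$, and $v_X(x,\cdot)$ rounded down to multiples of $\eta$. There are finitely many colours.

For a set $D$ of colours, let $E_D$ be the event that only colours of $D$ occur and each occurs infinitely often. A *sweep* is a stretch of times $t\ge1$ containing every colour of $D$. On $E_D$, each sweep lowers every thread position that is at least $\min_D\ell$. After $k$ sweeps, a thread started at time zero thus stays at one position $j$ forever. The states it visits infinitely often are the $j$-th entries of the orderings in $D$. So, on $E_D$, acceptance is determined by any prefix containing $k$ sweeps.

Call $D$ *lasting* if $\mathbb P_x(E_D)>0$ for some $x$. Put $u_D(x)=1-\mathbb P_x(E_D)$. By Lévy's zero-one law, every colour of a lasting $D$ has nodes with arbitrarily small $u_D$.

**The recurrent part.** For each $s$, consider the polytope of distributions on colours whose state marginal is a mixture of the rows $P(\cdot\mid s,a)$. Let $\beta>0$ be the least positive coordinate of a vertex of any of these polytopes.

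For each lasting $D$ and colour $c\in D$, choose a root of colour $c$ with $u_D\le\eta^2\beta$. From it, the probability of ever reaching a node with $u_D>\eta\beta$ is at most $\eta$. We can therefore choose a finite set $T_{D,c}$ of nodes with $u_D\le\eta\beta$, containing the root, inside which the run completes $k$ sweeps with probability at least $1-3\eta$.

At $x\in T_{D,c}$, write the law $\mu_x$ of the next colour as a mixture of vertices. The vertices not supported in $D$ have total weight at most $\mu_x(D^c)/\beta\le\eta$. Remove them and renormalise, keeping the conditional law of the next node given its colour. The result still satisfies the closed-loop condition.

Summing these weights along the run, the original and modified chains can be coupled from $x$, up to and including the step leaving $T_{D,c}$, with failure probability at most $u_D(x)/\beta\le\eta$.

Take disjoint copies of the sets $T_{D,c}$. Redirect every leaving edge to the root, for the same $D$, of its target's colour. Each visit to a root yields $k$ sweeps with probability at least $1-4\eta>0$, so $E_D$ now holds almost surely.

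From a root, with probability at least $1-5\eta$, the two coupled runs share $k$ sweeps and both satisfy $E_D$. The error in value at roots is thus at most $5\eta$. At other nodes, coupling and rounding each add $\eta$.

**The transient part.** Choose a root for each colour that lies in no lasting set, and take $x_0$ as one further root. Almost surely, the colours seen infinitely often form a lasting set. Each new root therefore lies in a finite set whose first exit has a colour from a lasting set with probability at least $1/2$. Add disjoint copies of these sets, and redirect their leaving edges to roots of the same colour.

The largest error $e$ at the new roots satisfies
$$e\le\eta+\tfrac12\cdot5\eta+\tfrac12\max(e,5\eta),$$
so $e\le7\eta$. Every node then has error at most $8\eta$. We have only removed edges, reweighted them, or redirected them within a type, so the result is a copy of $X$. ∎

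### Proof of Theorem 4

Let the type of $x$ consist of its state, its letter and the set $O(x)=\{q:v_X(x,q)=1\}$. All later copies inherit these types. By Lemma 3 we may assume that $X$ is finite, at a cost of $\epsilon/2$. Write $v=v_X$.

The *effect* of a word records, for each $q$, the state reached and the largest priority seen. Effects form a finite monoid $G$, and each has a rank. Let $r_0>\dots>r_{d-1}$ be the ranks of non-empty words, and let $r_d=0$. Set
$$m=|S||\Sigma|2^k|G|,\qquad\eta=2^{-d-5}\epsilon,\qquad\xi_0=\eta\Lambda^{-d},$$
with $\Lambda$ as in Proposition 2. Then $\xi_0\ge c_{\mathcal A}(\epsilon/|S|)^{21d}$ for a suitable constant.

**Checkpoints.** Extend each node by the effect $g$ of the word read since the previous checkpoint. Declare $(x,g)$ a *checkpoint* if $v(x,q\cdot g)\in\{0,1\}$ for all $q$. Since $X$ is finite, checkpoints recur almost surely. Any thread present at one checkpoint has value $0$ or $1$ at the next. We continue to call the extended chain $X$.

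**Steps.** A *$0$-step* is one transition. For $1\le i\le d$, an *$i$-step* performs one or more $(i-1)$-steps, stopping as soon as one ends at a checkpoint or the accumulated effect has rank at most $r_i$.

Every $i$-step thus ends at a checkpoint or has rank at most $r_i$. A $d$-step runs exactly to the next checkpoint. The *outcome* of a step is its final node together with its effect. Let $\mu_i(x)$ be the law of the outcome of an $i$-step from $x$.

A *fragment* for $x$ is a finite absorbing chain of copies of nodes of $X$. It starts at a copy of $x$, and its non-exits satisfy the closed-loop condition. Its exits are outcomes $(x',g)$, regarded as copies of $x'$, and every path from the start to $(x',g)$ has effect $g$.

**Claim.** *For each $0\le i\le d$ and each $x$ there is a fragment such that, whenever $0\le\xi\le\xi_0$ and $P'$ is $\xi$-close to $P$:*

- **(F1)** *its exit law under $P'$ is $\Lambda^i\xi$-close to $\mu_i(x)$;*
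- **(F2)** *for a thread in state $q$ at any node $y$, the $P'$-expectation of its $v$-value at the exit is within $\zeta_i=(2^{i+3}-7)\eta$ of $v(\bar y,q)$.*

For $i=0$, take one transition from $x$. Its law under $P'$ is $\xi$-close to the original, and $\xi\le\eta=\zeta_0$.

For $i\ge1$, define an absorbing chain $H$ whose start is a fresh copy of $(x,1)$, with $1$ the identity of $G$. From $(x_1,g)$, draw $(x_2,g')\sim\mu_{i-1}(x_1)$ and move to $(x_2,gg')$. This node is an exit if $x_2$ is a checkpoint or $gg'$ has rank at most $r_i$. The exit law of $H$ is $\mu_i(x)$.

Classify the inner nodes $(x_1,g)$ by $g$ and the type of $x_1$. There are at most $m$ classes. The function
$$V(x_1,g)=\big(v(x_1,q\cdot g)\big)_{q\in Q}$$
is harmonic by optional stopping. Apply Proposition 2 to $H$ and $V$.

Replace each non-exit copy of $(x_1,g)$ in the redirection by a copy of the level-$(i-1)$ fragment for $x_1$. When this subfragment exits with $(x_2,g')$, apply $\Psi$ to $(x_2,gg')$ and continue at the resulting start or exit. Redirection preserves types and accumulated effects. After unreachable nodes are deleted, the result is therefore a fragment.

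Under $P'$, the subfragments induce a kernel that is $\Lambda^{i-1}\xi$-close to $H$. Since $\Lambda^i\xi\le\eta$, Proposition 2 gives (F1).

For (F2), follow a thread through the rest of its current subfragment and, unless the fragment has exited, through one more. Each of these stages, including its redirection, changes the expected value by at most $\zeta_{i-1}+\eta$.

Suppose the second stage has effect $g'$ and leads to an inner node with accumulated effect $gg'$. Then $g'$ has rank at most $r_{i-1}$, and $gg'$ has rank at least $r_{i-1}$. Since $Q\cdot gg'\subseteq Q\cdot g'$, these two sets are equal. The thread is thus in state $\tilde q\cdot gg'$ for some $\tilde q$.

From then on, its value between subfragments is coordinate $\tilde q$ of $V$. Proposition 2 bounds the remaining error by $5\eta$. The total is $2\zeta_{i-1}+7\eta=\zeta_i$, which proves the claim.

**Assembly.** Take the level-$d$ fragments for all nodes. Identify each exit $(x',g)$ with the start $y_{x'}$ of the fragment for $x'$. This gives a finite copy $Y$ of $X$.

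Under $P$, (F1) with $\xi=0$ shows that the sequence of outcomes has the same law as in $X$. This sequence determines acceptance, so $v_Y(y_x,q)=v(x,q)$. When this value is $0$ or $1$, it is unchanged under $P'$, because $Y$ is finite and the support is the same.

From any node $y$, follow a thread through the rest of its fragment and one more. Its $v$-value is then $0$ or $1$, and so equals its acceptance probability under $P'$. By (F2),
$$|v_Y^{P'}(y,q)-v(\bar y,q)|\le2\zeta_d\le\epsilon/2.$$

Finally, every edge $x\to x'$ of the original closed loop satisfies $O(x)\cdot\lambda(x')\subseteq O(x')$. The same holds in its copy $Y$. A thread starting in $O(\bar y)$ therefore only visits pairs of $P'$-value at least $1-\epsilon>0$. Its value almost surely reaches $\{0,1\}$, so it is accepted almost surely. ∎

## C Supplementary Materials for Section 6

### Proof of Theorem 5

Transitions of probability zero are never sampled. For each other transition, the multiplicative Chernoff bound gives
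$$\Pr\big[|\hat P/P-1|>\xi/4\big]\le2\exp(-Np\xi^2/48).$$
By a union bound and a suitable choice of $C_{\mathcal A}$, the kernels $\hat P$ and $P$ are $\xi/2$-close with probability at least $1-\delta$. On this event, $P\in\mathcal U$ and every kernel in $\mathcal U$ is $\xi$-close to $P$.

Let $\pi$ be feasible. Apply Theorem 4 to its closed loop on histories, with accuracy $\epsilon/2$, and start the resulting policy at a copy of the initial history. Under every kernel in $\mathcal U$, each of its nodes meets the thresholds of its state up to $\epsilon/2$, and exactly where they equal $1$. By posterior averaging, the same holds after every history.

This policy is thus a candidate in Algorithm 1, with worst objective at least $J(\pi,s_0,q_0)-\epsilon/2$. The returned policy loses at most another $\epsilon/2$. Its guarantees apply to the true kernel because $P\in\mathcal U$. ∎

### Proof of Corollary 6

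Take a closed loop $X$ satisfying $\varphi$. Let the letter of each node be the set of state subformulas true there. For each subformula $\mathbb P_{\ge\theta}[\psi]$, let $q_\psi$ be the initial state of an automaton for $\psi$, with its maximal state subformulas read as atoms. The subformula holds at $x$ exactly when $v_X(x,q_\psi\cdot\lambda(x))\ge\theta$.

Apply Theorem 4. We claim that, under every $\xi$-close kernel, each node $y$ satisfies $\chi^\epsilon$ for all $\chi\in\lambda(y)$. This follows by induction on $\chi$, the Boolean cases being immediate.

For $\chi=\mathbb P_{\ge\theta}[\psi]$, the letter sequence satisfies $\psi$ with probability at least $\theta-\epsilon$, and with probability $1$ if $\theta=1$. Since $\psi$ is monotone in its state subformulas, the induction hypothesis shows that every such run satisfies $\psi^\epsilon$.

The learner returns any finite-memory policy that satisfies $\varphi^\epsilon$ throughout $\mathcal U$. On the event in the previous proof, such a policy exists and is correct. ∎

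## D Supplementary Materials for Section 7

### Proof of Theorem 7

Set
$$\kappa=10^{-8}4^{-n-2},\qquad W=\lfloor\kappa/\sqrt\epsilon\rfloor,\qquad\gamma=1/W,\qquad\beta=\gamma^n/10.$$
For sufficiently small $\epsilon$, we have $\gamma\le\kappa/4$ and $\gamma\le2\sqrt\epsilon/\kappa$. Also $\epsilon\le\kappa^2\gamma^2$ and $\beta\le\gamma^2$.

**The MDPs.** At $s_0$, the policy irrevocably chooses one of two copies of a loop. In $\mathcal M_c$, for $c\in\{0,1\}$, copy $c$ has bias $0$ and the other copy has bias $\beta$. One *round* of a copy with bias $\beta'$ has three stages.

1. A *toss state* loops with probability $1-4p$. Otherwise it moves to a decision state recording $b=\pm1$, with probability $2p(1\pm\beta')$.
2. The policy chooses a level $\ell\in\{0,\dots,n\}$ and a set $I\subseteq\{1,\dots,n\}$.
3. Two independent dice are rolled, and the MDP enters a *report state* whose letter shows $b,\ell,I$ and the dice. It then returns to the toss state.

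A die with parameter $t$ shows $0,1,2$ with probabilities $\frac14,\ \frac12-\frac t4,\ \frac14+\frac t4$. The two parameters are $t_1=(1+\gamma)/2$ and $t_2=1-\kappa\gamma^2$.

The initial action leads to a report state with $\ell=n$. States other than report states carry a blank letter. The graph depends only on $n$, and all positive probabilities are at least $p$. Every state reaches a toss state within two steps, and toss states are recurrent, so $B_{\mathcal M}\le2$.

**The constraints.** A *$j$-block* runs from a report with $\ell\ge j$ to the next such report. Its *verdict* is the toss of its last round. For $j\ge1$, it consists of $(j-1)$-blocks, whose verdicts are its *votes*. Such a vote is *marked* if $j\in I$ in the last round of its $(j-1)$-block.

At every report state, require that $\ell=n$ recurs with probability $1$. For each $1\le j\le n$, require also:

- **Fairness.** At reports with $\ell\ge j$, the verdict of the coming $j$-block takes each sign with probability at least $1/2$.
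- **Length.** At the same states, that block has a marked vote with probability at least $\kappa-\kappa^2$.
- **Agreement.** At reports with $\ell\ge j-1$, the next vote equals the verdict of the $j$-block containing it with probability at least $t_1$.
- **Rarity.** At the same states, that vote is unmarked with probability at least $t_2$.

The dice make the last two thresholds independent of $\epsilon$. To test an event $E$ against $t$, use the corresponding die from the round that decides $E$. Accept if it shows $1$, or if it shows $0$ and $E$ holds. The die is rolled after $E$ is decided. If that happens almost surely, the acceptance probability is $\frac12+\frac14(\Pr[E]-t)$. We therefore use threshold $1/2$, and a slack of $\epsilon$ becomes $4\epsilon$ for $E$.

For each $j$, the four constraints need $2$, $1$, $3$ and $1$ waiting states. Two shared sinks and two states for recurrence bring the total to $7n+4$. The objective is the accepting sink.

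**Feasibility.** Choose the fair copy. Close a $j$-block exactly when the sum of its votes reaches $\pm W$. Mark votes independently with probability $\kappa\gamma^2$.

By induction on $j$, the votes at each level are independent and fair. Given a current sum $s$, the verdict has mean $\gamma s$. Its product with the next vote therefore has mean $\gamma$, as required. The number $T$ of votes is a gambler's ruin time, with $\mathbb ET=W^2$ and $\mathbb ET^2=(5W^4-2W^2)/3$. A mark thus occurs with probability at least
$$\kappa\gamma^2\,\mathbb ET-\tfrac12\kappa^2\gamma^4\,\mathbb ET^2\ge\kappa-\kappa^2.$$
The remaining constraints are immediate.

**Every $\epsilon$-feasible policy amplifies.** Fix such a policy in either MDP. The conditional probability that $\ell=n$ recurs is at least $1-\epsilon$ at every report. By Lévy's zero-one law, it recurs almost surely, so all blocks end.

Let $\beta'$ be the bias of the chosen copy. For a block, let $Z$ be the sum of $b-\beta'$ over its rounds, and let $b^*$ be its verdict. We show that, conditionally on any history at which a $j$-block starts, the block has at most $(2W^2)^j$ rounds in expectation and
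$$\|b^*-\gamma^jZ\|_2\le e_j:=(2^{j+2}-3)\sqrt\kappa.\tag{2}$$
For $j=0$, the difference is $\beta'\le\sqrt\kappa$.

For $j\ge1$, let $b_1,\dots,b_T$ be the votes. Let $\mathcal F_i$ be the history at the report ending vote $i$, and let $\mu_i=\mathbb E[b_i\mid\mathcal F_{i-1}]$. On $\{T\ge i\}$ we have $|\mu_i|\le\max(2\epsilon,\beta)\le\gamma^2$, by fairness at level $j-1$ or directly when $j=1$. Agreement gives
$$\mathbb E[b^*b_i\mid\mathcal F_{i-1}]\ge\gamma-8\epsilon\ge\gamma-\gamma^2.$$
The martingale $M_t=\sum_{i\le t\wedge T}(b_i-\mu_i)$ therefore satisfies
$$\mathbb E[b^*M_t]\ge(\gamma-2\gamma^2)\,\mathbb E[t\wedge T],\qquad\mathbb EM_t^2\le\mathbb E[t\wedge T].$$
Since $4\gamma\le\kappa$, it follows that
$$0\le\mathbb E(b^*-\gamma M_t)^2\le1-(1-\kappa)\gamma^2\,\mathbb E[t\wedge T].\tag{3}$$
In particular, $\mathbb ET\le2W^2$. This gives the bound on the number of rounds, and $M_t\to M_T$ in $L^2$.

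The length and rarity constraints imply
$$\kappa-\kappa^2-\epsilon\le(\kappa\gamma^2+4\epsilon)\,\mathbb ET.$$
Hence $\gamma^2\mathbb ET\ge(1-2\kappa)/(1+4\kappa)\ge1-6\kappa$. By (3),
$$\|b^*-\gamma M_T\|_2\le\sqrt{7\kappa}.$$

Let $Z_i$ be the centred toss sum of the $i$-th sub-block. Optional stopping gives $\mathbb E[Z_i\mid\mathcal F_{i-1}]=0$. The variables $b_i-\mu_i-\gamma^{j-1}Z_i$ are thus martingale differences, with conditional variance at most $e_{j-1}^2$. Consequently,
$$\|\gamma M_T-\gamma^jZ\|_2^2\le\gamma^2\,\mathbb ET\,e_{j-1}^2\le2e_{j-1}^2.$$
Since $\sqrt{7\kappa}+\sqrt2\,e_{j-1}\le e_j$, this proves (2). In particular, $e_n\le10^{-4}$.

**No policy is $\epsilon$-feasible in both MDPs.** Suppose one is, and condition on a copy that it chooses with positive probability. This copy is fair in one MDP, giving a law $\mathbb P$, and has bias $\beta$ in the other, giving $\mathbb P'$.

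Put $T_0=W^{2n}$. Let the first $n$-block have $\tau$ rounds, uncentred toss sum $S_\tau$ and verdict $b^*$. By (2),
$$\Big\|b^*-\frac{S_\tau}{\sqrt{T_0}}\Big\|_{L^2(\mathbb P)}\le10^{-4},\qquad\Big\|b^*-\frac{S_\tau-\beta\tau}{\sqrt{T_0}}\Big\|_{L^2(\mathbb P')}\le10^{-4}.\tag{4}$$
Consider the event
$$E=\Big\{\frac{T_0}{100}\le\tau\le100\,T_0,\quad\Big|b^*-\frac{S_\tau}{\sqrt{T_0}}\Big|\le\frac1{2000}\Big\}.$$
Under $\mathbb P$, each of the following has probability at most $0.04$:

- the last inequality fails, by (4) and Chebyshev's inequality;
- $\tau>100T_0$, since Wald's identity and (4) give $\mathbb E\tau=\mathbb ES_\tau^2\le4T_0$;
- $\tau<T_0/100$ and $|S_\tau|\ge\sqrt{T_0}/2$, by Kolmogorov's maximal inequality.

These events cover the complement of $E$, so $\mathbb P(E)\ge0.88$.

On $E$ we have $\beta\tau/\sqrt{T_0}\ge1/1000$. The second difference in (4) is then at least $1/2000$ in absolute value, so $\mathbb P'(E)\le0.04$.

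However, $E$ depends only on the first $100T_0$ rounds. On these, the two laws have relative entropy at most $100T_0\beta^2=1$. Pinsker's inequality gives $|\mathbb P(E)-\mathbb P'(E)|\le1/\sqrt2<0.84$, a contradiction.

**Counting samples.** A successful learner therefore distinguishes $\mathcal M_0$ from $\mathcal M_1$ with error at most $\delta$ under each. For any adaptive test with this error, the expected sum of the relative entropies of its queries is at least $\log(1/(2.4\delta))$ (Kaufmann, Cappé and Garivier 2016, Lemma 1). For $\delta\le1/4$, this is at least $\frac13\log(1/\delta)$.

Only the toss rows differ between the two MDPs, and each has relative entropy at most $4p\beta^2$ in either direction. Since $\beta^2\le(4\epsilon/\kappa^2)^n$, the expected number of queries is at least
$$\frac1{12p}\Big(\frac{\kappa^2}{4\epsilon}\Big)^n\log\frac1\delta.\qquad∎$$

### Proof of Corollary 8

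The upper bound is Theorem 5 with $d\le k$. The lower bound is Theorem 7 with $n=\lfloor(k-4)/7\rfloor$ and $p=1/16$. ∎
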